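# Composite Likelihood Estimates of Boltzmann Machines Can Be Ranked in Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$th-order composite likelihood averages the conditional log-likelihoods of all blocks of $k$ variables, and it decreases to the true log-likelihood as $k$ grows. In this paper, we ask which inequalities hold among the accuracies of the resulting estimates. We answer this for fully visible Boltzmann machines and for a wide range of restricted Boltzmann machines. The last three orders, respectively the last two, give the maximum likelihood estimate. The asymptotic losses of all other orders can approach any prescribed nonnegative numbers simultaneously.

## 1. Introduction

The pseudo-likelihood (PL) [1] and composite likelihoods (CLs) [2] avoid the normalizing constant that makes maximum likelihood (ML) estimation expensive. Yasuda, Kataoka, Waizumi and Tanaka [3] studied the CL formed from all blocks of $k$ out of $n$ variables, and proved that it approaches the true log-likelihood monotonically in $k$. In their experiments on restricted Boltzmann machines (RBMs), the true log-likelihood of the fitted machine also improved with $k$, as is commonly expected [3, 4].

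Less is known about the estimates than about the objective. Liang and Jordan [5] showed that a coarser CL has smaller asymptotic variance if it has a single component, and that this condition cannot simply be dropped. Xu, Reid and Xu [6] gave an example in which a pairwise marginal CL is less efficient than the independence likelihood. Neither work treats the hierarchy of [3]. The closest result is that of Li et al. [7]: if each observation is used with one random block of size $k$, the asymptotic covariance decreases with $k$. When all blocks are used, their covariance is only an upper bound on the true one.

We determine all inequalities among the true losses, up to closure. In the first part of this paper, we construct distributions in which the loss of each order is controlled separately. In the second part, we realize them in fully visible Boltzmann machines (BMs) for all $n\ge4$, and in RBMs with $m$ hidden variables for $3n\le m<2^{n-4}/n$. The models are correctly specified, and all their parameters are estimated. The orders $k\le n-3$ for BMs, and $k\le n-2$ for RBMs, can then have arbitrary losses (Proposition 5). For instance, the odd orders can be within one percent of the Cramér–Rao bound in every direction, while the even orders in this range have a million times the risk of ML estimation. Finally, we examine weakly interacting BMs, where the total loss does decrease with $k$.

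## 2. Accuracy of Composite Likelihood Estimation

Let $P(x\mid\theta)\propto\exp(\alpha\cdot x-E(x\mid\theta'))$ be a smooth model on $X=\{0,1\}^n$, with $\theta=(\alpha,\theta')\in\mathbb R^D$. Let $Q$ be the empirical distribution of $M$ independent samples from $\pi=P(\cdot\mid\theta)$. The $k$th-order CL is
$$
\mathcal L_k(\theta):=\binom nk^{-1}\sum_{|c|=k}\sum_xQ(x)\ln P(x_c\mid x_{\bar c},\theta),
$$
where $\bar c$ is the complement of the block $c$. Thus $\mathcal L_1$ is the PL and $\mathcal L_n$ is the true log-likelihood.

We work in $L^2(\pi)$ and write operators as matrices in the orthonormal basis $e_x=1_x/\sqrt{\pi(x)}$. Let $T$ be the span of the constants and the components of $\psi=\nabla_\theta\ln P$, and let $\Pi$ be the orthogonal projection onto $T$. The space $T$ does not depend on $\alpha$. We call $\theta$ *regular* if $\dim T=D+1$, that is, if the Fisher information $I$ is nonsingular. Define
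$$
A_kf:=f-\binom nk^{-1}\sum_{|c|=k}\mathbb E_\pi[f\mid x_{\bar c}].
$$
This is an average of orthogonal projections, and its kernel consists of the constants. The operator $1-A_k$ is the block Gibbs sampler, whose transition probabilities we denote by $G_k(x,x')$.

The gradient of $\mathcal L_k$ at the true parameter is $\sum_xQ(x)A_k\psi(x)$. When $Q=\pi$, it vanishes and the Hessian is $-H_k$, where $H_k=\langle\psi,A_k\psi^{\mathsf T}\rangle$. For regular $\theta$ and $Q$ near $\pi$, the implicit function theorem therefore gives a unique stationary point $\hat\theta_k$ near $\theta$. It is a local maximizer, and we take it as the estimate.

As $M\to\infty$, $\sqrt M(Q/\pi-1)$ converges in law to a standard Gaussian vector $\zeta$ orthogonal to the constants. By the delta method, $\sqrt M(\hat\theta_k-\theta)\cdot\psi$ converges, jointly in $k$, to the centered $f_k\in T$ satisfying $\Pi A_k(\zeta-f_k)=0$. Hence
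$$
f_k=\Pi\zeta+B_k\zeta,\qquad B_k:=(\Pi A_k\Pi)^+\,\Pi A_k(1-\Pi),\tag{1}
$$
where $+$ denotes the pseudo-inverse. This is the usual sandwich formula [5, 8] in operator form. Let $V_k$ be the asymptotic covariance of $\hat\theta_k$. Since $A_k^2\preceq A_k$, we have $V_k\preceq H_k^{-1}$, and the right side is the monotone covariance of [7].

The two terms of $f_k$ are independent, so $IV_k$ has the eigenvalues of $1+B_kB_k^*$ on the centered part of $T$. We define the *loss* of order $k$ by
$$
R_k:=\operatorname{tr}(IV_k)-D=\operatorname{tr}(B_kB_k^*).
$$
The limit law of $2M\,\mathrm{KL}(\pi\,\|\,P(\cdot\mid\hat\theta_k))$ has mean $D+R_k$. The criterion used in the experiments of [3] is the gap $\Delta_k:=\mathcal L_n(\hat\theta_n)-\mathcal L_n(\hat\theta_k)$. A Taylor expansion at $\hat\theta_n$ gives
$$
(2M\Delta_k)_k\ \Longrightarrow\ (\|B_k\zeta\|^2)_k.\tag{2}
$$

The highest orders lose nothing, for a reason familiar from closed exponential families [9].

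**Proposition 1.** *Suppose that, at every parameter, $T$ contains all functions of at most $d$ variables. Then $\hat\theta_k=\hat\theta_n$ for $k\ge n-d$.*

*Proof.* By the likelihood equations, $Q$ and $P(\cdot\mid\hat\theta_n)$ have the same marginals on any $d$ variables. The difference $\mathcal L_n-\mathcal L_k$ is an average of marginal log-likelihoods of $n-k\le d$ variables, each of which is therefore maximal at $\hat\theta_n$. Hence $\hat\theta_n$ is stationary for $\mathcal L_k$. ∎

### 2.1. Prescribing the Loss of Each Order

Fix $d\ge1$ with $L:=n-d-1\ge1$, and fix targets $v_1,\dots,v_L>0$. Write $x=(y_1,\dots,y_L,s_1,\dots,s_d,z)$ and $|s|=\sum_js_j$. For $0\le t\le L$, let $[t,z]$ be the state with $y=(1^t,0^{L-t})$, $s=0$ and last coordinate $z$. We call $\{[t,0],[t,1]\}$ the *rung* $t$. Put
$$
K:=\{x:y=1^L\},\qquad S:=K\cup\{[t,z]:t<L,\ z=0,1\},
$$
$$
a:=[0,0],\quad b:=[L,0],\quad u:=[L,1],\qquad \Gamma f:=\sum_{x\in K}(-1)^{|s|+z}f(x).
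$$
Thus $S$ is a ladder leading from $a$ to the cube $K$. We make the rungs rapidly less probable as they approach $K$. The order $k$ will then compare $a$ with $K$ through rung $L-k$ alone, so each order has its own rung.

Define weights on $S$ by
$$
\begin{aligned}
&\mu[0,0]=\delta,\qquad \mu[0,1]=\epsilon,\\
&\mu[L-k,z]=\epsilon^{L-k+1}\big(\delta v_L+\delta\sqrt{v_Lv_k}\big)^z &&(1\le k<L),\\
&\mu(x)=\delta^{2-2|s|/d}(\delta v_L)^z &&(x\in K).
\end{aligned}
$$
We also need the linear function
$$
\omega(x):=\sum_{i=1}^L2^{i-1}y_i+(2^L-1)z+\sum_{j=1}^d2^{L+j}s_j .
$$
It satisfies $\omega(a)+\omega(u)=2\omega(b)$. Two distinct states have the same value only if they are $(1^L,s,0)$ and $(0^L,s,1)$, so $\omega$ is injective outside $K$.

Let $\pi_S\propto\mu e^{2\tau\omega}$ on $S$. Since $S$ is connected by single flips, the formula for $B_k$ in (1) makes sense for $\pi_S$ and the space $T=\ker\Gamma\subset\mathbb R^S$. Denote the result by $B_k^S$.

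**Proposition 2.** *For $1\le k\le L$,*
$$
\lim_{\delta\to0}\lim_{\epsilon\to0}B_k^S=\pm\sqrt{v_k}\;e_ae_u^{\mathsf T}.
$$
*The sign depends only on $k$, and both limits are uniform for bounded $\tau$.*

*Proof.* We write $\pi$ for $\pi_S$. To obtain uniformity, we allow $\tau$ to vary along any convergent sequence. Put $r:=(-1)^{|s|+z}1_K/\pi$. Then $\Gamma f=\langle r,f\rangle$, so $r$ spans $T^\perp$ and it suffices to find $B_k^Sr$.

The function $h:=r-B_k^Sr$ satisfies $h-r\in T$ and $A_kh\perp T$. Therefore $A_kh=0$ outside $K$, and $h$ minimizes
$$
\langle h,A_kh\rangle=\tfrac12\sum_{x,x'}\pi(x)G_k(x,x')\big(h(x)-h(x')\big)^2\tag{3}
$$
subject to $\Gamma h=\Gamma r$. Add a constant to $h$ so that $h(u)=r(u)$, fix $\delta$, and let $\epsilon\to0$. The minimum is at most $\|r\|^2$, and the coefficients in (3) of neighbors in $K$ stay bounded below. Hence $h$ is bounded on $K$, and on $S$ by the maximum principle. We pass to a convergent subsequence and identify its limit.

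The limiting distribution is supported on $K\cup\{a\}$. Thus (3) tends to the form $\mathcal E_K$ of the product weights on $K$, plus a positive multiple of $(h(a)-h(b))^2$ if $k=L$. On $K$, the function $r$ is a product of centered functions of the $d+1$ coordinates. Each conditional expectation sends it to $r$ or to $0$, so it is an eigenfunction of $\mathcal E_K$. Since $h-r\perp r$,
$$
\mathcal E_K(h)=\mathcal E_K(r)+\mathcal E_K(h-r).
$$
Compare $h$ with the function equal to $r$ on $K$ and to $r(b)$ elsewhere, whose limiting energy is $\mathcal E_K(r)$. We obtain $h=r$ on $K$, and $h(a)=r(b)$ if $k=L$.

Now let $k<L$ and $t=L-k$. The limiting sampler moves as follows.

- From $[0,1]$, it moves to $a$ if the block contains $z$, and otherwise stays.
- From rung $i$ with $1\le i\le t$, it moves to a lower rung if the block contains $y_i$. This has probability $k/n$.
- From $[t,z]$, it moves to $[L,z]$ if the block is $\{y_{t+1},\dots,y_L\}$. This has probability $p=\binom nk^{-1}$.
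- In all other cases, a state in rung $i$ with $1\le i\le t$ stays in its rung. The coordinate $z$ is kept or redrawn from its conditional law.

Since $A_kh=0$ outside $K$, it follows that $h=h(a)$ on all rungs below $t$. Let $\bar h$ and $\bar r_k$ be the means of $h[t,z]$ and $r[L,z]$ under the conditional law of $z$ on rung $t$. Averaging $A_kh=0$ over that rung gives
$$
p(\bar h-\bar r_k)+\tfrac kn\big(\bar h-h(a)\big)=0 .
$$
Before the limit, reversibility gives
$$
0=\langle1_{S\setminus K},A_kh\rangle=\sum_{x\notin K,\ x'\in K}\pi(x)G_k(x,x')\big(h(x)-h(x')\big).
$$
Only the rungs $t,\dots,L-1$ contribute, and rung $t$ dominates. Dividing by its mass and taking the limit yields $\bar h=\bar r_k$. Hence $h(a)=\bar r_k$.

Put $\bar r_L:=r(b)$. As $B_k^Sr$ is the centered version of $r-h$, we have shown for all $k\le L$ that
$$
\lim_{\epsilon\to0}B_k^S:\ f\longmapsto-\bar r_k\frac{\langle r,f\rangle}{\|r\|^2}\big(1_a-\pi(a)\big).
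$$
Let $\lambda_t$ be the limiting odds of $z=1$ on rung $t$, so that $\lambda_0=0$. Then
$$
\bar r_k=\frac{1-\lambda_{L-k}/\lambda_L}{(1+\lambda_{L-k})\,\pi(b)} .
$$

Finally let $\delta\to0$. Then $\pi(a)\to0$ and $\lambda_t\to0$, while $\|r\|^2=\sum_{x\in K}1/\pi(x)\sim1/\pi(u)$. Thus $r/\|r\|\to-e_u$ and $(1_a-\pi(a))/\sqrt{\pi(a)}\to e_a$. The squared coefficient of $e_ae_u^{\mathsf T}$ tends to
$$
\frac{\pi(a)\pi(u)}{\pi(b)^2}\Big(1-\frac{\lambda_{L-k}}{\lambda_L}\Big)^2=v_L\cdot\frac{v_k}{v_L}=v_k,
$$
where neither factor depends on $\tau$. ∎

We now return to models on all of $X$. Call a pair $(\pi,T)$ with $\pi>0$ *attainable* if it is a limit of the pairs belonging to regular parameters, with $T$ converging in the Grassmannian. Multiplying $\pi$ by $e^{2\tau\omega}$ and normalizing preserves attainability, because this changes only $\alpha$.

We say that a model *contains the ladder* if there is a linear space $T_0\subset\mathbb R^X$, containing the constants, with the following properties.

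- **(a)** Every function $f$ on $S$ with $\Gamma f=0$ extends to an element of $T_0$.
- **(b)** Some $U\in T_0$ vanishes on $S$, and from every state outside $S$ a single flip strictly decreases $U$.
- **(c)** Whenever $\ln\pi\in T_0$, there is an attainable pair $(\pi,T)$ with $T_0\subseteq T\subseteq\ker\Gamma$.

Making the states outside $S$ rare is not enough to reduce to Proposition 2. The parameters governing those states are also estimated, and each counts fully in $R_k$. We use $\tau$ to make their estimation efficient.

**Proposition 3.** *If the model contains the ladder, there is a sequence of regular parameters along which $B_k\to\pm\sqrt{v_k}\,e_ae_u^{\mathsf T}$ for all $k\le L$.*

*Proof.* Let $\mathcal B$ be the closure of the set of tuples $(B_1,\dots,B_L)$ at regular parameters. The pseudo-inverse is continuous at constant rank, so $\mathcal B$ contains the tuple of every attainable pair. Below, $C$ denotes constants depending only on $n$.

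Fix a large $\tau_0$, and fix $\delta$ and $\epsilon$. The function $\ln\mu$ is affine on $K$, so by (a) it extends to some $\phi\in T_0$. For $\gamma>0$, condition (c) gives a space $T$ such that $(\pi_\tau,T)$ is attainable for every $\tau$, where
$$
\pi_\tau\propto e^{\phi+2\tau\omega}\gamma^U .
$$

We first choose $\tau$. The matrix $\Pi$ projects onto $e^{\tau\omega}\sqrt{\pi_0}\,T$. With $\Omega=\operatorname{diag}(\omega)$, it satisfies $d\Pi/d\tau=(1-\Pi)\Omega\Pi+\Pi\Omega(1-\Pi)$. As in Brockett's sorting flow [10], this gives
$$
\frac d{d\tau}\operatorname{tr}(\Omega\Pi)=\sum_{x,x'}\big(\omega(x)-\omega(x')\big)^2\,\Pi(x,x')^2 .
$$
The trace lies between $0$ and $\operatorname{tr}\Omega$. For distinct $x,x'\notin S$ we have $|\omega(x)-\omega(x')|\ge1$, and hence $\int\Pi(x,x')^2d\tau\le C$. Also, for any distinct states,
$$
A_k(x,x')^2=G_k(x,x')G_k(x',x)\le\min\Big\{\frac{\pi_\tau(x)}{\pi_\tau(x')},\frac{\pi_\tau(x')}{\pi_\tau(x)}\Big\}.\tag{4}
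$$
For $x,x'\notin S$, the integral of the right side over $\tau$ is at most $1$. We can therefore choose $\tau\in[0,\tau_0]$ at which all off-diagonal entries of $\Pi,A_1,\dots,A_L$ indexed by $X\setminus S$ are at most $C\tau_0^{-1/2}$ in absolute value.

Next let $\gamma\to0$, along a subsequence on which $\tau$ and these matrices converge. Condition (b) implies $U>0$ outside $S$, so the distribution tends to $\pi_S$. By (4), $A_k$ tends to a direct sum $A_k^S\oplus A_k'$ on $\mathbb R^S\oplus\mathbb R^{X\setminus S}$, where $A_k^S$ is the operator of $\pi_S$.

By (b), each $x\notin S$ has a neighbor whose probability is larger by a diverging factor. A fraction $k/n$ of the blocks allow this flip, so $A_k'(x,x)\ge k/n$. For large $\tau_0$, it follows that $A_k'\succeq1/(2n)$.

The range of the limiting $\Pi$ contains $\sqrt{\pi_S}f$ for every $f\in T_0$. It is orthogonal to $\sqrt{\pi_S}\,r$, because $T\subseteq\ker\Gamma$. By (a), these vectors together span $\mathbb R^S$. Hence $\Pi$ tends to $\Pi^S\oplus\Pi'$, where $\Pi^S$ is the projection used in Proposition 2.

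The limiting $A_k$ has a one-dimensional kernel, so $\Pi A_k\Pi$ keeps rank $D$ in the limit. Therefore $(B_k^S\oplus B_k')_k\in\mathcal B$, where
$$
B_k'=(\Pi'A_k'\Pi')^+\,\Pi'\,(\Pi'A_k'-A_k'\Pi').
$$
Both $\Pi'$ and $A_k'$ have norm at most $1$ and are diagonal up to $C\tau_0^{-1/2}$. Thus $\|B_k'\|\le C\tau_0^{-1/2}$, uniformly in $\delta$ and $\epsilon$. Let $\epsilon\to0$, then $\delta\to0$, and then $\tau_0\to\infty$. Proposition 2 shows that the desired tuple lies in the closed set $\mathcal B$. ∎

## 3. Application to Boltzmann Machines

In a BM, $\ln P$ is an arbitrary quadratic polynomial, up to normalization. An RBM on the complete bipartite graph with $m$ hidden variables has the visible distribution
$$
P(x\mid\theta)\propto e^{\alpha\cdot x}\prod_{j=1}^m\big(1+e^{\beta_j+w_j\cdot x}\big).
$$
The $\pm1$ coding of [3] is a linear reparametrization, which affects neither $R_k$ nor $\Delta_k$. Proposition 1 applies with $d=2$ to BMs and with $d=1$ to RBMs, and we use these values from now on.

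**Proposition 4.** *BMs with $n\ge4$, and RBMs with $3n\le m<2^{n-4}/n$, contain the ladder.*

*Proof.* For BMs, let $T_0=T$ be the quadratic polynomials. Every parameter is regular and $\Gamma$ is a third difference, so (c) holds. The quadratics in $(s_1,s_2,z)$ give all functions on $K$ annihilated by $\Gamma$. The functions $1-y_i$ and $(1-y_i)z$ vanish on $K$ and span the functions on $S\setminus K$. This proves (a). For (b), take
$$
U=\sum_{i<L}i(1-y_i)y_{i+1}+(1-y_L)(s_1+s_2).
$$
If $y_i=0$ and $y_{i+1}=1$, setting $y_i=1$ removes a term $i$ and adds at most $i-1$. Any other state outside $S$ has $y_L=0$ and some $s_j=1$, which we reset.

For RBMs, put $y'=(y_1,\dots,y_{L-1})$ and $x'=(y',s,z)$. Let $\mathcal M$ consist of the coordinates of $x'$, the products $y_iy_{i+1}$ for $i\le L-2$, and the products $y_iz$ for $i\le L-1$. Then $|\mathcal M|=3n-8\le m$. Let $T_0$ be spanned by the affine functions and the functions $(1-y_L)q$ with $q\in\mathcal M$.

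Condition (a) follows by using $1,s,z$ on $K$, and the products of $1-y_L$ with $1,z,y_i,y_iz$ on $S\setminus K$. For (b), take
$$
U=y_L\sum_{i<L}(1-y_i)+(1-y_L)\Big(s+\sum_{i<L-1}i(1-y_i)y_{i+1}\Big)\in T_0 .
$$
When $y_L=1$ we set a vanishing $y_i$ to $1$. When $y_L=0$ we argue as for BMs.

It remains to prove (c). Write the $j$th factor of the RBM as
$$
1+e^{\ell_j(x')}(1-y_L+\kappa_jy_L),
$$
where $\ell_j$ is affine and $\kappa_j>0$ is the exponential of the weight to $y_L$. This parametrization extends smoothly to $\kappa_j=0$. Assign one hidden variable to each element of $\mathcal M$. Let $\Theta_0$ be the linear space of parameters satisfying the following conditions: all $\kappa_j$ vanish, the hidden variable assigned to $s$ has zero weight to $z$, and every other hidden variable has zero weight to $s$.

With $\sigma$ the logistic function, the space $T$ at a point of $\Theta_0$ is spanned by the $D+1=(n+1)(m+1)$ functions
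$$
1,\quad x_i,\quad(1-y_L)\sigma(\ell_j),\quad(1-y_L)\sigma(\ell_j)x_i',\quad y_Le^{\ell_j}.\tag{5}
$$
On $K$, each of them depends on at most one of $s$ and $z$. Hence they all lie in $\ker\Gamma$.

Given $\ln\pi\in T_0$, we first realize $\pi$ at a point $\theta^0\in\Theta_0$, using one hidden variable per interaction as in [11]. The variable assigned to a product $\xi\xi'$ gets $\ell=\beta+w\xi+w'\xi'$ with $w'>0$. The coefficient of $\xi\xi'$ in $\ln(1+e^\ell)$ is
$$
F(\beta+w)-F(\beta),\qquad F(t):=\ln\frac{1+e^{t+w'}}{1+e^t}.
$$
Since $F$ has range $(0,w')$, any coefficient can be obtained by taking $w'$ large. The variable assigned to a coordinate $\xi$ gets $\ell=\beta+w\xi$, which supplies any required linear coefficient. Unassigned variables get $\ell=0$, and $\alpha$ supplies the remaining affine function.

At $\theta^0$ the functions (5) span a space containing $T_0$. Indeed, $\sigma(\ell)\xi$ is a nonzero multiple of $\xi$ for the variable assigned to $\xi$. For the variable assigned to $\xi\xi'$, it is a combination of $\xi$ and $\xi\xi'$ in which $\xi\xi'$ has a nonzero coefficient.

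We next show that the functions (5) are linearly independent somewhere in $\Theta_0$, adapting the Hamming-ball argument of [12]. A shortened Hamming code of length $n-3$ has at least $2^{n-4}/(n-3)>m$ words, at mutual distance at least $3$. Choose words $\xi_0,\dots,\xi_m$, and put
$$
\ell_j=\Lambda\big(\tfrac32-\operatorname{dist}(y',\xi_j)\big),\qquad 1\le j\le m.
$$
As $\Lambda\to\infty$, $\sigma(\ell_j)$ tends to the indicator of $Y_j:=\{x':\operatorname{dist}(y',\xi_j)\le1\}$, and $e^{\ell_j-3\Lambda/2}$ tends to the indicator of $y'=\xi_j$. The sets $Y_0,\dots,Y_m$ are disjoint, and each affinely spans $\mathbb R^{n-1}$.

Consider a linear relation among the limits of the functions (5), rescaled in this way. Restricting it to $y_L=0$ and to each $Y_j$ in turn leaves only a relation among $y_L$ and the functions $y_L1\{y'=\xi_j\}$, $j\ge1$. Evaluation at $\xi_0,\dots,\xi_m$ shows that this relation is trivial. Thus (5) is independent for large $\Lambda$ and, by analyticity, on a dense subset of $\Theta_0$.

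Take points of this subset tending to $\theta^0$, such that their spaces converge to some $T$. Then $T_0\subseteq T\subseteq\ker\Gamma$. Making the $\kappa_j$ slightly positive turns each of these points into a regular RBM parameter, with an arbitrarily small change of its distribution and its space. Hence $(\pi,T)$ is attainable. ∎

We can now answer the question posed in the introduction.

**Proposition 5.** *Consider a BM with $n\ge4$ and $L=n-3$, or an RBM with $3n\le m<2^{n-4}/n$ and $L=n-2$. Then $\hat\theta_k=\hat\theta_n$ for $k>L$, and*
$$
\overline{\{(R_1,\dots,R_L):\theta\text{ regular}\}}=[0,\infty)^L .
$$
*Moreover, for any $v_1,\dots,v_L>0$ and $\eta>0$, there is a nonempty open set of regular parameters with the following two properties. For each $k\le L$, the eigenvalues of $IV_k$ are within $\eta$ of $1+v_k,1,\dots,1$. The gaps in true log-likelihood satisfy*
$$
\liminf_{M\to\infty}\ \Pr\Big(\Delta_k>0\ \text{and}\ \Big|\frac{\Delta_k}{\Delta_l}-\frac{v_k}{v_l}\Big|<\eta\ \text{ for all }k,l\le L\Big)>1-\eta .
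$$

*Proof.* The first claim is Proposition 1. By Propositions 3 and 4, each neighborhood of the tuple $(\pm\sqrt{v_k}\,e_ae_u^{\mathsf T})_k$ contains $(B_k)_k$ at some regular parameter, and by continuity on an open set of them. This proves the claims about $R_k$ and the eigenvalues.

Since $B_k$ annihilates the constants, we may take $\zeta$ in (2) to be standard Gaussian on all of $\mathbb R^X$. As the neighborhood shrinks, $\|B_k\zeta\|^2\to v_k\zeta_u^2$, with the same almost surely nonzero coordinate $\zeta_u$ for every $k$. The last claim follows from (2) and the portmanteau theorem. ∎

In particular, any ranking of the orders $1,\dots,L$ by the true log-likelihood of their fitted machines can occur with probability close to one.

### 3.1. Weak Interactions

The construction above uses large weights. We now consider the opposite regime for BMs with $n\ge5$. We use $\pm1$ variables and $\pi\propto e^{\epsilon H}$, where $H$ is a fixed multilinear quadratic polynomial. Let $[\,\cdot\,]_q$ denote the part of degree $q$ after reduction by $x_i^2=1$, and let $(n)_q$ be the falling factorial. Define
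$$
N_qf:=\tfrac13\Big[\sum_i\partial_if\,(\partial_iH)^3\Big]_q,\qquad p_q(k):=\frac{(n-k)_q}{(n-1)_q},\qquad\rho_k:=\frac{n-1}{2n-k-1}.
$$

**Proposition 6.** *If $g=g_1+g_2$ with $g_j$ multilinear and homogeneous of degree $j$, then*
$$
B_k^*g=\epsilon^3\sum_{q=3,4}p_q(k)\,N_q(g_1+\rho_kg_2)+O(\epsilon^4).
$$
*If some variable interacts with at least three others in $H$, then $R_1>R_2>\dots>R_{n-2}=0$ for all sufficiently small $\epsilon>0$.*

*Proof.* We have $B_k^*g=(1-\Pi)A_kf$ with $f=(\Pi A_k\Pi)^+g$. At $\epsilon=0$, the operator $A_k$ multiplies linear monomials by $k/n$ and quadratic ones by $k/(n\rho_k)$. Hence $f=\frac nk(g_1+\rho_kg_2)+O(\epsilon)$.

The coefficient of $\epsilon^j/j!$ in $\mathbb E_\pi[f\mid x_{\bar c}]$, for fixed $f$, is the joint cumulant of $f$ and $j$ copies of $H$ under uniform $x_c$. Expand it in monomials. Terms of degree at most two are annihilated by $1-\Pi$. For $j\ge1$, every contributing monomial contains a variable in $c$, and hence at most one outside $c$. A term of degree at least three thus needs three monomials that are linear in $x_c$.

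For $j=2$, such a cumulant vanishes by parity. For $j=3$, parity forces all four monomials to be linear in $x_c$. The cumulant of four variables is $-2$ if they coincide, and $0$ otherwise. A resulting term of degree $q\ge3$ requires one specified variable to be inside $c$ and $q$ others to be outside, which has probability $\frac kn p_q(k)$. This proves the expansion.

Summing squared norms over the linear and quadratic monomials $g$ gives
$$
R_k=\epsilon^6\big(\Phi_1\,p_3(k)^2+\Phi_2\,\rho_k^2p_3(k)^2+\Phi_3\,\rho_k^2p_4(k)^2\big)+O(\epsilon^7),
$$
where the $\Phi_j\ge0$ do not depend on $k$. Under the hypothesis, $\Phi_1=\sum_i\|N_3x_i\|^2>0$, the norm being that of the uniform distribution. For $k\le n-2$, $p_3(k)$ decreases strictly. The products $\rho_kp_q(k)$ do not increase, because $(n-k)\rho_k$ decreases. ∎

Even in this regime the covariance matrices need not be ordered. By (1), the asymptotic variance of the fitted mean of $g$ exceeds the ML value by $\|B_k^*g\|^2$. Take
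$$
H=x_1(1+x_2+x_3+x_4),\qquad g=2x_1x_2-x_1 .
$$
Then $N_3x_1=N_3(x_1x_2)=2x_2x_3x_4$ and $N_4x_1=N_4(x_1x_2)=0$, so the excess variance is
$$
4\epsilon^6\,p_3(k)^2\Big(\frac{k-1}{2n-k-1}\Big)^2+O(\epsilon^7).
$$
For this quantity, the PL is strictly more accurate than every order $2\le k\le n-3$ at all sufficiently small $\epsilon>0$.

## 4. Conclusion

In this paper, we showed that the monotonicity of the CLs places no constraint on the asymptotic losses of their maximizers. Apart from the last orders, which coincide with ML estimation, the losses of BMs and of a wide range of RBMs fill the nonnegative orthant densely. For weakly interacting BMs the total loss follows the expected order, although individual quantities can violate it.

These results concern $M\to\infty$ at a fixed parameter and, for RBMs, the consistent local maximizer. We have not bounded the weights or the sample size needed in Proposition 5. RBMs whose number of hidden variables lies outside the stated range remain to be studied.
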